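# Classification of Large-Alphabet Sources with Memory: Exact Alphabet-Growth Exponents under β-Mixing

Claude

*Autonomous unpublished manuscript*

## Abstract

Two training sequences and a test sequence, each of length $n$, come from independent stationary sources on an alphabet of size $\Theta(n^\alpha)$. The training marginals are separated by a constant in $L_1$, and the task is to decide which of them equals the test marginal. The memory of the sources is unknown and may differ among the three. For memoryless sources, the critical exponent $\alpha$ for universally consistent classification is known to be $2$ for homogeneous marginals and $3/2$ for arbitrary ones. We determine it for β-mixing sources. For homogeneous marginals it remains $2$ under any common bound on the mixing coefficients that tends to zero. For arbitrary marginals and coefficients $O(t^{-\gamma})$, it is $1$ when $\gamma\le1$, $2\gamma/(1+\gamma)$ when $1\le\gamma\le3$, and $3/2$ when $\gamma\ge3$. We also find it under every polynomial bound on the ratio of the largest to the average symbol probability. A single test, given only the alphabet size, is consistent below all of these exponents. The converse hides the difference between two marginals in a hierarchy of increasingly long and rare repetitions. Finally, we show that the result for homogeneous marginals fails if β-mixing is replaced by ρ-mixing.

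## I. Introduction

Consider a text $\mathbf X$ on one topic, a text $\mathbf Y$ on another, and a third text $\mathbf Z$ that must be assigned to one of the two. We think of a topic as fixing the frequencies of words. To reflect the large vocabulary of natural language, Kelly, Wagner, Tularak and Viswanath [1] let the alphabet grow like $n^\alpha$ with the blocklength $n$. They showed that memoryless *homogeneous* sources, whose nonzero probabilities all have order $n^{-\alpha}$, can be classified consistently if and only if $\alpha<2$.

Language also has memory. A word that has just been used is likely to be used again [2], and two authors writing on one topic may repeat themselves to different degrees. This matters on a large alphabet. When $\alpha>1$, the evidence about the topic may consist of only about $n^{2-\alpha}$ coincidences between symbols, and even slight dependence creates many more coincidences than that. We ask how far the independence and homogeneity assumptions of [1] can be relaxed together.

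### A. Contributions

We study stationary sources whose β-mixing coefficients at lag $t$ are $O(t^{-\gamma})$. The hypotheses concern only the marginals, so the test source need not have the same memory as the matching training source.

The usual way to handle such data is to keep widely spaced symbols, which are nearly independent. This leaves about $n^{\gamma/(1+\gamma)}$ symbols. The table compares the resulting exponents with the critical exponents proved here.

| Marginals | Memoryless | By subsampling | Critical exponent |
|---|---|---|---|
| Homogeneous | $2$ | $\frac{2\gamma}{1+\gamma}$ | $2$ |
| Arbitrary | $\frac32$ | $\frac{3\gamma}{2+2\gamma}$ | $\max\{1,\min\{\frac{2\gamma}{1+\gamma},\frac32\}\}$ |

For homogeneous marginals, β-mixing memory costs nothing in the exponent, however slowly it decays (Theorem 1). For arbitrary marginals, the memoryless exponent survives only when $\gamma\ge3$. In particular, summable mixing coefficients are not enough. Theorems 2 and 3 give the full transition between the two rows when the largest probability may exceed the average by a factor $n^\theta$. We do not in general decide what happens at the critical exponent itself.

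The main contribution is the converse. It matches two priors by interpolation, transfers the part of the interpolant that violates the hypothesis to longer repetitions, and iterates until that part is too rare to detect.

Theorem 4 shows that the kind of mixing matters. If only the maximal correlation is $O(t^{-\gamma})$, even homogeneous sources cannot be classified when $\alpha>1+\gamma$.

### B. Related Work

For memoryless sources, the results of [1] have been extended to unequal lengths, vanishing separation and arbitrary marginals [3]–[6]. The exponent $3/2$ for arbitrary marginals comes from two-sample testing [7]–[9]; see [4] for its connection with classification.

The closest work outside the i.i.d. model that we know of is by Garg, Pabbaraju, Shiragur and Valiant [10]. They test averages of non-identical distributions, and recover the i.i.d. dependence on the alphabet size from two or three independent draws per distribution. Work on testing Markov chains [11], [12] concerns transition matrices. Nakul, Muthukumar and Pananjady [13] estimate stationary masses of mixing sources on large alphabets. We know of no earlier sharp alphabet exponents for classification or two-sample testing under polynomial mixing.

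Several of our tools are borrowed. Treating frequent symbols in $L_1$ and rare symbols in $L_2$ is due to Batu et al. [7], and preliminary samples are used to control frequent symbols in [14]. The converse uses Valiant's idea [8] of masking evidence with heavier symbols common to both sources. It also uses Poisson moment matching, as in [15] and the tolerant testing bounds of [16]. The new element is the iteration over repetition lengths, which keeps the matching marginals exactly equal. Theorem 4 builds on Paninski's perturbations [17].

### C. Outline

Section II sets up the problem. Section III gives the test and the converse for β-mixing sources. Section IV treats ρ-mixing, and Section V concludes. Three technical lemmas are proved in the Appendix.

## II. Definitions and Problem Statement

The alphabet $\mathcal A_n$ is known, and we write
$$k=|\mathcal A_n|=\Theta(n^\alpha),\qquad \sigma=2-\alpha .$$
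The empirical distribution, or type, of a string $\mathbf x$ is $\Lambda_{\mathbf x}$. The notation $o_P$ refers to convergence in probability. Implied constants never depend on $n$ or on a lag $t$.

For a stationary process $(X_i)_{i\in\mathbb Z}$ and $t\ge1$, the *β-mixing coefficient* $\beta(t)$ is the total variation distance between the joint law of $(X_i)_{i\le0}$ and $(X_i)_{i\ge t}$ and the product of their laws.

**Definition 1.** An *instance* specifies, for each $n$, three independent stationary processes $X,Y,Z$ on $\mathcal A_n$ with marginals $p_n,q_n,r_n$ such that
$$r_n\in\{p_n,q_n\},\qquad \liminf_{n\to\infty}\|p_n-q_n\|_1>0 .$$
It has *envelope* $b$ if all three processes satisfy $\beta(t)\le b(t)$ for all $n$ and $t\ge1$. It has *peak exponent* $\theta\in[0,\infty]$ if
$$\hat p:=\max_a\max\{p_n(a),q_n(a)\}=O(n^\theta/k).$$
The class $\mathcal C(\gamma,\theta)$ consists of the instances with peak exponent $\theta$ and envelope $Kt^{-\gamma}$ for some constant $K$.

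The α-large-alphabet sources of [1] have peak exponent $0$. The value $\theta=\infty$ places no restriction on the marginals.

### A. Problem Statement

We observe symbols $1,\dots,n$ of each process and must decide between
$$\mathcal H_0:r_n=p_n\qquad\text{and}\qquad \mathcal H_1:r_n=q_n .$$
The true hypothesis may depend on $n$.

**Definition 2.** A sequence of tests is *universally consistent* on a class if its error probability tends to zero on every instance in the class.

We will show that the critical exponent for $\mathcal C(\gamma,\theta)$ is $2-\sigma^*(\gamma,\theta)$, where
$$
\sigma^*(\gamma,\theta)=
\begin{cases}
\min\Big\{1,\ \dfrac2{1+\gamma},\ \dfrac{2\theta}{\gamma}\Big\}, & 0<\gamma\le2,\\[3mm]
\min\Big\{\theta,\ \dfrac2{1+\gamma},\ \dfrac{\gamma-2+(3-\gamma)\theta}{\gamma-1}\Big\}, & 2<\gamma<3,\\[3mm]
\min\Big\{\theta,\ \dfrac12\Big\}, & \gamma\ge3 .
\end{cases}\tag{1}
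$$

## III. Testing of β-Mixing Sources

### A. Achievability

The test of [1] compares $\|\Lambda_{\mathbf X}-\Lambda_{\mathbf Z}\|_2$ with $\|\Lambda_{\mathbf Y}-\Lambda_{\mathbf Z}\|_2$. It fails with very little memory. Take $\alpha>1$ and homogeneous marginals. Let $X_i=\xi_{i-e_i}$, where the $\xi_i$ are i.i.d. with law $p_n$ and the $e_i$ are independent fair bits, so that $\beta(2)=0$. Let $Z$ be an independent copy of $X$, and let $Y$ be memoryless. Then $n\|\Lambda_{\mathbf X}\|_2^2\ge3/2-o_P(1)$ and $n\|\Lambda_{\mathbf Y}\|_2^2=1+o_P(1)$, while inner products of different types are $o_P(1/n)$. The test therefore errs with probability tending to one.

We instead count coincidences only between distant segments. For large $n$, put $m=\lfloor n/5\rfloor$ and $m_0=\lfloor n/\log n\rfloor\le m$. For each sequence $U$, let $U^{(0)},U^{(1)},U^{(2)}$ be its segments on the positions
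$$[1,m_0],\qquad[2m+1,3m],\qquad[4m+1,5m].$$
If $k\le m_0$, let $\mathcal S=\mathcal A_n$. Otherwise let $\mathcal S$ be the set of symbols that occur in $X^{(0)}$, $Y^{(0)}$ or $Z^{(0)}$. In both cases $|\mathcal S|\le3m_0$.

For $U\in\{X,Y\}$, put $V_i=\Lambda_{U^{(i)}}-\Lambda_{Z^{(i)}}$ and
$$d(U,Z)=\Big(\sum_{a\in\mathcal S}|V_1(a)|\Big)^2+k\sum_{a\notin\mathcal S}V_1(a)V_2(a).$$
The test is
$$d(X,Z)\underset{\mathcal H_1}{\overset{\mathcal H_0}{\lessgtr}}d(Y,Z).\tag{2}$$

**Theorem 1.** *If $\alpha<2$, test (2) is universally consistent on the instances that have peak exponent $0$ and an envelope tending to zero.*

**Theorem 2.** *Let $\gamma>0$ and $\theta\in[0,\infty]$. If $\alpha<2-\sigma^*(\gamma,\theta)$, test (2) is universally consistent on $\mathcal C(\gamma,\theta)$.*

Both proofs rest on four lemmas. The first is the standard sequential form of Berbee's coupling.

**Lemma 1** (Berbee [18]). *Let $\xi_1,\dots,\xi_s$ take finitely many values. Suppose that, for each $i$, the joint law of $(\xi_1,\dots,\xi_{i-1})$ and $\xi_i$ is within total variation $\epsilon$ of the product of their laws. Then on an enlarged probability space there are independent $\xi_1^*,\dots,\xi_s^*$ such that $\xi_i^*$ has the law of $\xi_i$ and $\Pr(\xi_i^*\ne\xi_i)\le\epsilon$.*

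For a source $U$ with marginal $p$, define the matrix
$$\Gamma_t(a,a')=\Pr(U_0=a,\,U_t=a')-p(a)p(a').$$
Let $\|\cdot\|_{\mathcal S}$ denote the Frobenius norm after the rows and columns indexed by $\mathcal S$ are deleted. Put $\epsilon_\ell=b(\ell)$ for $\ell<m$, and $\epsilon_m=0$.

**Lemma 2.** *Let $\Lambda$ be the type of $m$ consecutive symbols of a source with marginal $p$ and envelope $b$, and let $1\le\ell\le m$. There is a random distribution $\Lambda^*$ with mean $p$ and covariance matrix $\Sigma$ such that, for every fixed set $\mathcal S$,*
$$\mathbb E\|\Lambda-\Lambda^*\|_1\le2\epsilon_\ell,\qquad \operatorname{tr}\Sigma\le\frac{2\ell}m,\qquad \|\Sigma\|_{\mathcal S}\le\frac4m\sum_{t=0}^{\ell-1}\|\Gamma_t\|_{\mathcal S}.$$

*Proof:* Cut the string into blocks of length $\ell$, the last possibly shorter. Apply Lemma 1 to the odd blocks and separately to the even blocks. If there is only one block, leave it unchanged. Let $\Lambda^*$ be the type of the new string. This gives the first bound.

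Let $N_I$ be the count vector of block $I$. Independence within each parity gives
$$0\preceq\Sigma\preceq\frac2{m^2}\sum_I\operatorname{Cov}(N_I),\qquad \operatorname{Cov}(N_I)=\sum_{i,j\in I}\Gamma_{j-i}.$$
The second bound follows from $\operatorname{tr}\operatorname{Cov}(N_I)\le|I|^2$. The third follows because $\Gamma_{-t}=\Gamma_t^{\mathsf T}$ and the Frobenius norm is monotone on positive semidefinite matrices. ∎

**Lemma 3.** *Consider an instance whose envelope tends to zero. Suppose there are integers $\ell=\ell_n\in[1,m]$ such that, for each of the three sources,*
$$k\hat p\,\epsilon_\ell\to0\qquad\text{and}\qquad\frac kn\sum_{t=0}^{\ell-1}\mathbb E\|\Gamma_t\|_{\mathcal S}\to0,\tag{3}$$
*where the expectation is over $\mathcal S$. Then the error probability of (2) tends to zero.*

*Proof:* At a cost of $6b(m)\to0$ in total variation, we may assume that the nine segments are independent. Condition on $\mathcal S$. Fix $U\in\{X,Y\}$, and let $\delta$ be the marginal of $U$ minus that of $Z$.

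Apply Lemma 2 with any fixed block length $\ell'$. By Cauchy–Schwarz,
$$\mathbb E\sum_{a\in\mathcal S}|V_1(a)-\delta(a)|\le4b(\ell')+2\sqrt{6\ell'm_0/m}.$$
Letting $n\to\infty$ and then $\ell'\to\infty$ shows that this sum is $o_P(1)$.

For the second term of $d(U,Z)$, apply Lemma 2 with block length $\ell_n$, independently to its four segments, and replace the four types one at a time. In each replacement, the other factor $V_i(a)$ is independent of the change and has mean absolute value at most $2\hat p$. The term therefore changes by at most $16k\hat p\,\epsilon_\ell\to0$ in mean absolute value.

After the replacements, $V_1$ and $V_2$ are independent, with mean $\delta$ and a common covariance matrix $\Sigma'$. Put
$$x=k\sum_{a\notin\mathcal S}\delta(a)^2,\qquad y=k\|\Sigma'\|_{\mathcal S}.$$
The second term now has conditional mean $x$. Its two linear parts and its bilinear part are uncorrelated, so its conditional variance is at most $2xy+y^2$. Lemma 2 and (3) give $y=o_P(1)$, so the term equals $x+o_P(1)(1+x)$.

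If $\delta=0$, it follows that $d(U,Z)=o_P(1)$. In general $x\ge(\sum_{a\notin\mathcal S}|\delta(a)|)^2$, and hence
$$d(U,Z)\ge\tfrac12\|\delta\|_1^2-o_P(1).$$
One choice of $U$ has $\delta=0$, and the other has $\|\delta\|_1$ bounded away from zero. ∎

**Lemma 4.** *With the convention $\beta(0)=1$, each source satisfies*
$$\|\Gamma_t\|_{\mathcal S}\le2\beta(t)\qquad\text{and}\qquad\|\Gamma_t\|_{\mathcal S}\le2\sqrt{\hat p\,\beta(t)}.\tag{4}$$
*If the envelope is $Kt^{-\gamma}$ and $1<\gamma'<\gamma$, then also*
$$\mathbb E\|\Gamma_t\|_{\mathcal S}=O\big(m_0^{-1/2}(t+1)^{(1-\gamma')/2}\big).\tag{5}$$

*Proof:* See the Appendix. ∎

*Proof of Theorem 1:* Take $\ell=\lceil\log n\rceil$. Since $k\hat p=O(1)$, the first condition in (3) holds. By (4), the second expression in (3) is $O(n^{-\sigma/2}\log n)\to0$. ∎

*Proof of Theorem 2:* We verify (3) for $\sigma>\sigma^*$. If $\sigma>1$, then $\mathcal S=\mathcal A_n$ for large $n$, and $\ell=m$ works. Assume therefore that $\sigma\le1$. We will use
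$$k/n=\Theta(n^{1-\sigma}),\qquad (k/n)\sqrt{\hat p}=O(n^{(\theta-\sigma)/2}).$$
The last entry in the middle line of (1) equals
$$g(\gamma,\theta)=\frac12+\frac{3-\gamma}{\gamma-1}\Big(\theta-\frac12\Big),$$
which is at least $\theta$ when $\theta\le1/2$. Hence one of the following four cases holds.

*Case 1: $\gamma\le2$ and $\sigma>2\theta/\gamma$.* Take $\ell=\lceil n^s\rceil$, with $s<1$ slightly larger than $\theta/\gamma$. Then $k\hat p\,\epsilon_\ell\to0$. By (4), the second expression in (3) is
$$O\big(n^{(\theta-\sigma)/2+s(1-\gamma/2)}\log n\big).$$
As $s\downarrow\theta/\gamma$, the exponent tends to $\theta/\gamma-\sigma/2<0$.

In the remaining cases take $\ell=m$, so that the first condition is automatic.

*Case 2: $\gamma>2$ and $\sigma>\theta$.* Here $\sum_t\sqrt{\beta(t)}=O(1)$, so (4) gives the bound $O(n^{(\theta-\sigma)/2})\to0$.

*Case 3: $\gamma>1$ and $\sigma>\max\{1/2,\,2/(1+\gamma)\}$.* Choose $1<\gamma'<\min\{\gamma,3\}$ with $\sigma>2/(1+\gamma')$, and put $t_0=\lceil n^{1/(1+\gamma')}\rceil$. Use (5) for $t<t_0$ and the first bound in (4) for $t\ge t_0$. The second expression in (3) is
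$$O\Big(n^{1-\sigma}\big[m_0^{-1/2}t_0^{(3-\gamma')/2}+t_0^{1-\gamma'}\big]\Big)=O\big(n^{2/(1+\gamma')-\sigma}\sqrt{\log n}\big)\to0.$$

*Case 4: $2<\gamma<3$, $\theta>1/2$ and $\sigma>g(\gamma,\theta)$.* Choose $2<\gamma'<\gamma$ with $\sigma>g(\gamma',\theta)$. Here $\theta+\sigma>1$. Put $t_0=\lceil n^{\theta+\sigma-1}\rceil$, so that $\hat p=O(t_0/n)$. Use (5) for $t<t_0$ and the second bound in (4) for $t\ge t_0$. The result is
$$O\big(n^{1-\sigma}m_0^{-1/2}t_0^{(3-\gamma')/2}\big)=O\big(n^{(\gamma'-1)(g(\gamma',\theta)-\sigma)/2}\sqrt{\log n}\big)\to0.\qquad∎$$

### B. Converse

For $\alpha\ge2$, universal consistency already fails for memoryless homogeneous sources [1, Th. 3]. The next theorem covers every remaining exponent above the critical one.

**Theorem 3** (Converse). *Let $\gamma>0$, $\theta\in[0,\infty]$ and $2-\sigma^*(\gamma,\theta)<\alpha<2$. For every sequence of tests there is an instance in $\mathcal C(\gamma,\theta)$ on which the error probability is at least $1/2-o(1)$. The instance can be chosen with envelope $t^{-\gamma}$ and with $\|p_n-q_n\|_1\ge1/3$ for all large $n$.*

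The hard sources repeat symbols in bursts. Fix positive integer lengths $L_0,\dots,L_J$, not necessarily distinct, and nonnegative rates $x(a,j)$, not all zero. A burst $(a,j)$ consists of $L_j$ copies of the symbol $a$, and we call $j$ its *level*. The *burst source* is the stationary version of the concatenation of i.i.d. bursts, drawn with probabilities proportional to their rates. Its marginal probability of $a$ is proportional to the *weight* $\sum_jL_jx(a,j)$.

**Lemma 5.** *Let $L$ be the length of a random burst, and suppose that $\kappa=\mathbb E[L^{1+\gamma}\mathbf 1\{L\ge2\}]\le1/8$. Then the burst source satisfies $\beta(t)\le C_\gamma\kappa t^{-\gamma}$ for all $t\ge1$, where $C_\gamma$ depends only on $\gamma$. A burst starts at time $1$ with probability at least $1-\kappa$.*

**Lemma 6.** *Let $f(x)$ be the Poisson mass function with mean $2x$, and fix an integer $D\ge2$. For $0<B\le1$ and $0\le h\le B$ there are real numbers $c_0,\dots,c_D$ with $|c_i|\le C_D(h/B)^2$ and*
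$$\Big\|f(0)-2f(h)+f(2h)-\sum_{i=0}^Dc_if(iB)\Big\|_1\le C_DB^{D+1},$$
*where $C_D$ depends only on $D$.*

Both lemmas are proved in the Appendix.

Informally, the construction works as follows. Suppose a symbol has less weight in one source than in another, and that adding bursts at rate $h$ would equalize the weights. Two symbols with added rates $h,h$ have equal weights in both sources. Two symbols with added rates $0,2h$ do not. By Lemma 6, the observable difference between these pairs can be cancelled by a much smaller number of heavier symbols.

Some of these heavier symbols are needed under the hypothesis of equal marginals, although their own weights are unequal. We equalize them with longer bursts and repeat. The mixing condition and the peak exponent limit how long this can continue. The next lemma locates the stopping point, at weight about $n^\zeta$ and length $n^\phi$.

**Lemma 7.** *If $0<\sigma<\sigma^*(\gamma,\theta)$, there are real numbers $\zeta,\phi$ with*
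$$\max\{\zeta,0\}\le\phi\le\sigma/2,\qquad\zeta\le\theta+\sigma-1,\qquad2\sigma+(\gamma-2)\phi-\zeta<1.\tag{6}$$

*Proof:* For $\gamma<3$, take $\zeta=\min\{\theta+\sigma-1,\ \sigma/2\}$. Take $\phi=\sigma/2$ if $\gamma\le2$, and $\phi=\max\{\zeta,0\}$ if $2<\gamma<3$. Only the last inequality in (6) needs checking. When $\zeta=\sigma/2$, it reads $\sigma<2/(1+\gamma)$. When $\zeta=\theta+\sigma-1$, it reads

- $\sigma<2\theta/\gamma$, if $\gamma\le2$;
- $\sigma<\theta$, if $\gamma>2$ and $\zeta\le0$;
- $\sigma<g(\gamma,\theta)$, if $\gamma>2$ and $\zeta>0$.

For $\gamma\ge3$, take $\phi=0$ and $\zeta=\min\{\theta+\sigma-1,\ 0\}$. The last inequality then reads $\sigma<\theta$ or $\sigma<1/2$. Each of these conditions follows from (1). ∎

A *rate vector* $\omega=(u_0,\dots,u_J;\,v_0,\dots,v_J)$ gives the burst rates of one symbol in two sources, called the left and right sides. Its two weights are $\sum_jL_ju_j$ and $\sum_jL_jv_j$, and it is *balanced* if they are equal. Its *cost* is $\sum_jL_j^{1+\gamma}(u_j+v_j)$.

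Let $P_\omega$ be the mass function of a vector of independent Poisson counts with means $2u_j$ and $2v_j$. For a finitely supported signed measure $\mu$ on rate vectors, write $P_\mu=\int P_\omega\,d\mu$.

Put $k_0=k/5$ and $\lambda=n/k_0$. For $i=0,1,2$, let $\omega_i$ have $u_0=\lambda$, $v_0=i\lambda$ and all other rates zero. We write $\delta_\omega$ for the point mass at $\omega$.

**Lemma 8.** *Let $0<\sigma<\sigma^*(\gamma,\theta)$. There is an integer $J$ such that, for all large $n$, there are lengths $1=L_0\le\dots\le L_J$ and finitely supported measures*
$$\mu_==2k_0\delta_{\omega_1}+\bar\mu_=,\qquad \mu_{\ne}=k_0\delta_{\omega_0}+k_0\delta_{\omega_2}+\bar\mu_{\ne}$$
*with the following properties.*

1. *The measure $\mu_=$ is supported on balanced vectors.*
2. *The remainders $\bar\mu_=$ and $\bar\mu_{\ne}$ are nonnegative, with total mass $o(k)$ and integrated cost $o(n)$.*
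3. *If $\theta<\infty$, the largest weight in either support is $o(n^{\theta+\sigma-1})$.*
4. $\sum_{\mathbf z}\big(\sqrt{P_{\mu_=}(\mathbf z)}-\sqrt{P_{\mu_{\ne}}(\mathbf z)}\big)^2\to0$.

*Proof:*

*Step 1: Scales.* Take $\zeta,\phi$ from Lemma 7. Since $2\phi\le\sigma$, (6) gives $\zeta+1-\sigma>\gamma\phi\ge0$. Also $\sigma<\sigma^*\le1$. Put $\eta=(\zeta+1-\sigma)/(J+2)$, and fix $J\ge1$ so large that
$$\sigma-1+2\eta<0,\qquad\gamma\phi<J\eta,\qquad2\sigma+(\gamma-2)\phi-\zeta+2\eta<1.\tag{7}$$
Define $D=\lceil2/\eta\rceil$, $R=n^\eta$ and $A_j=n^{\sigma-1}R^j$. Thus $\lambda=\Theta(A_0)$ and $A_{J+2}=n^\zeta$. Set
$$L_j=\lceil A_{j+2}\rceil\quad(j<J),\qquad L_J=\lceil n^\phi\rceil,\qquad B_j=A_{j+1}/L_j\quad(j\le J).$$
Then $1=L_0\le\dots\le L_J$ and $B_j\le1/R$. Moreover,
$$L_j^\gamma=o(R^j)\qquad(1\le j\le J).\tag{8}$$
For $j=J$, this follows from (7). For $j<J$, use $L_j\le2\max\{1,A_{j+2}\}$. The exponent of $n$ in $A_{j+2}^\gamma/R^j$ is affine in $j$. It is negative at $j=0$ by (7), and at $j=J$ because $\gamma\zeta\le\gamma\phi<J\eta$. It is therefore negative in between.

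*Step 2: Recursion.* Start with $\nu_0=k_0\delta_{\omega_0}$. We construct nonnegative measures $\nu_j$, $j\le J$, of mass $O(kR^{-2j})$, such that every $\omega$ in the support of $\nu_j$ has

- both weights $O(A_j)$;
- rates at most $DB_i$ at each level $i$, and zero rates above level $j$;
- level-$j$ rate zero on its lighter side (the right side in a tie).

These conditions hold for $\nu_0$ when $n$ is large.

For such an $\omega$, let $\omega[x]$ be obtained by setting the level-$j$ rate of its lighter side to $x$. Let $h=h(\omega)$ be the absolute difference of its weights divided by $L_j$. Then $\omega[0]=\omega$, the vector $\omega[h]$ is balanced, and
$$h=O(A_j/L_j)=O(B_j/R).\tag{9}$$
Let $\nu_j'$ and $\nu_j''$ be the images of $\nu_j$ under $\omega\mapsto\omega[h]$ and $\omega\mapsto\omega[2h]$. Vectors in their supports have weights $O(A_j)$. Put
$$\Delta_j=\nu_j-2\nu_j'+\nu_j''.$$

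For $j<J$, apply Lemma 6 to each $\omega$ with $B=B_j$. Using the positive and negative parts of its coefficients, define
$$\nu_{j+1}=\int\sum_{i=0}^Dc_i^+\,\delta_{\omega[iB_j]}\,d\nu_j(\omega),\qquad \tilde\nu_{j+1}=\int\sum_{i=0}^Dc_i^-\,\delta_{\omega[iB_j]}\,d\nu_j(\omega).$$
By (9), $c_i=O(R^{-2})$. The added weight is at most $DB_jL_j=DA_{j+1}$, and all rates above level $j$ remain zero. Both new measures therefore satisfy the conditions for $j+1$. Since only one Poisson coordinate varies, Lemma 6 gives
$$\|P_{\Delta_j-\nu_{j+1}+\tilde\nu_{j+1}}\|_1=O(kR^{-D-1})=o(1).\tag{10}$$

*Step 3: The measures.* Let $\omega^*$ have $u_j=v_j=DB_j$ at every level, and let $M=n^{1-\zeta-\gamma\phi}$. Define
$$\mu_==2\sum_{j=0}^J\nu_j'+M\delta_{\omega^*},\qquad \mu_{\ne}=\nu_0+\sum_{j=0}^J\nu_j''+\sum_{j=1}^J\tilde\nu_j+M\delta_{\omega^*}.$$
Because $\nu_0'=k_0\delta_{\omega_1}$ and $\nu_0''=k_0\delta_{\omega_2}$, these have the stated form. Property 1 holds by construction.

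Each term with index $j\ge1$ has mass $o(k)$. By (8), its integrated cost is
$$O(kR^{-2j}A_jL_j^\gamma)=O(nR^{-j}L_j^\gamma)=o(n).$$
The weights of $\omega^*$ are $O(A_{J+1})=O(n^{\zeta-\eta})$, so $M\delta_{\omega^*}$ has cost $O(n^{1-\eta})$. Its mass is $o(k)$ because $\zeta>\sigma-1$. This proves property 2. All weights are $O(n^{\zeta-\eta})$, so (6) gives property 3.

*Step 4: The distance.* The sums telescope:
$$\mu_{\ne}-\mu_==\Delta_J+\sum_{j<J}(\Delta_j-\nu_{j+1}+\tilde\nu_{j+1}).$$
By (10), $P_{\mu_{\ne}}-P_{\mu_=}=P_{\Delta_J}+E$, where $\|E\|_1=o(1)$.

To bound $P_{\Delta_J}$, use the norm $\|F\|_*^2=\sum_{\mathbf z}F(\mathbf z)^2/P_{\omega^*}(\mathbf z)$. If $\pi_x$ is the Poisson mass function with mean $x$, then
$$\sum_{i\ge0}\frac{\pi_x(i)\pi_y(i)}{\pi_w(i)}=\exp\Big(\frac{(x-w)(y-w)}w\Big).$$
For $0\le x,y\le w\le1$, this expression is at most $e$, and its derivative $\partial_x^2\partial_y^2$ is at most $7e/w^2$ in absolute value.

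Let $\omega$ be in the support of $\nu_J$. For large $n$, every rate of $\omega[2h]$ is at most the corresponding rate of $\omega^*$, and $2DB_j\le1$ for all $j$. The norm factorizes over coordinates. Apply the derivative bound to the coordinate that varies, and the bound $e$ to the others. With (9), this gives
$$\|P_\omega-2P_{\omega[h]}+P_{\omega[2h]}\|_*=O(h^2/B_J)=O(B_JR^{-2}).$$
Now integrate against $\nu_J$. Since $R^{J+1}=n^{\zeta+1-\sigma-\eta}$ and $B_J\le n^{\zeta-\eta-\phi}$,
$$\|P_{\Delta_J}\|_*=O(kR^{-2J-2}B_J)=O(n^{\sigma-\zeta-\phi+\eta}).$$

Finally, use $(\sqrt x-\sqrt y)^2\le\min\{|x-y|,\ (x-y)^2/y\}$. Take the first bound where $|P_{\Delta_J}|\le|E|$ and the second elsewhere. Since $P_{\mu_=}\ge MP_{\omega^*}$, the sum in property 4 is at most
$$2\|E\|_1+\frac4M\|P_{\Delta_J}\|_*^2=o(1)+O\big(n^{2\sigma+(\gamma-2)\phi-\zeta+2\eta-1}\big).$$
This tends to zero by (7). ∎

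*Proof of Theorem 3:* We define a prior under each hypothesis. Draw two independent Poisson point processes of rate vectors, called the first and second families. Their intensities are $(\mu_=,\mu_{\ne})$ under $\mathcal H_0$ and $(\mu_{\ne},\mu_=)$ under $\mathcal H_1$.

There are $4k/5+o_P(k)$ points in all. Give them distinct, uniformly random symbols of $\mathcal A_n$, and give unused symbols zero rates. Let $X,Y,Z$ be independent burst sources that use the following sides.

| | $X$ | $Y$ | $Z$ |
|---|---|---|---|
| First family | right | left | left |
| Second family | left | right | left |

Here and below, definitions are arbitrary on exceptional events whose probability tends to zero.

*The priors concentrate on valid sources.* Under $\mathcal H_0$, the first family is balanced. Every symbol then has the same weight in $X$ and $Z$, so $r_n=p_n$ exactly. In the same way, $r_n=q_n$ under $\mathcal H_1$.

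By property 2 and Markov's inequality, the points from the remainders have total cost $o_P(n)$. Cost dominates both weight and rate, so each source has total weight and total rate $4n+o_P(n)$. Only the remainders produce bursts longer than one, so $\kappa=o_P(1)$ in Lemma 5. Hence, with probability tending to one, all three sources satisfy $\beta(t)\le t^{-\gamma}$ for every $t$. Property 3 likewise gives $\hat p\le n^\theta/k$.

The points from $k_0\delta_{\omega_0}$ carry mass $1/4+o_P(1)$ under one training marginal and zero under the other. Thus $\|p_n-q_n\|_1\ge1/2-o_P(1)$.

*The observations are indistinguishable.* Independently attach to each point $\omega$ a count vector with law $P_\omega$. In a family with intensity $\mu$, the numbers of points with the various count vectors $\mathbf z$ are independent Poisson variables with means $P_\mu(\mathbf z)$. The Hellinger affinity between these arrays for $\mu_=$ and $\mu_{\ne}$ is
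$$\exp\Big(-\frac12\sum_{\mathbf z}\big(\sqrt{P_{\mu_=}(\mathbf z)}-\sqrt{P_{\mu_{\ne}}(\mathbf z)}\big)^2\Big)\to1 .$$
Hence the laws of the pair of multisets of count vectors under the two priors are within $o(1)$ in total variation.

The observations can be simulated from these multisets by a rule that does not depend on the hypothesis:

1. Assign distinct, uniformly random symbols to the points.
2. Split each left count by fair coins between the two sources that use that side.
3. Thin each right count by fair coins, and give the result to the remaining source.
4. For each source, put its bursts in uniformly random order and keep the first $n$ symbols.

Given the rates, the sources receive independent Poisson numbers of bursts with the prescribed means. Each ordered list is therefore an i.i.d. burst sequence of independent Poisson length, and this length is at least $n$ with probability tending to one. By Lemma 5, conditioning a stationary source to start a burst at time $1$ changes its law by at most $\kappa=o_P(1)$. The simulation thus has total variation error $o(1)$ under either prior.

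It follows that the two prior-averaged error probabilities of any test sum to at least $1-o(1)$. For each large $n$, some valid triple of sources therefore has error probability at least $1/2-o(1)$. These triples, together with memoryless sources for small $n$, form the required instance. ∎

## IV. Testing of ρ-Mixing Sources

Theorem 1 allows any rate of β-mixing, so one may ask whether a bound on correlations would suffice. Let $\rho(t)$ be the supremum of the correlations between square-integrable functions of $(X_i)_{i\le0}$ and of $(X_i)_{i\ge t}$. This coefficient also bounds Rosenblatt's strong mixing coefficient.

**Theorem 4.** *Let $\gamma>0$ and $\alpha>1+\gamma$. For every sequence of tests there is an instance with peak exponent $0$, and with $\rho(t)\le t^{-\gamma}$ for all three sources, on which the error probability is at least $1/2-o(1)$. In this instance the test process has the same law as the matching training process.*

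*Proof:* Leaving one symbol unused if necessary, take $k$ even and identify the alphabet with $\{1,\dots,k/2\}\times\{\pm1\}$. For $s\in\{\pm1\}^{k/2}$, let $q_s$ be uniform on the symbols $(i,s_i)$. Its $L_1$ distance from the uniform distribution is $1$.

Put $N=n\log n$. Let $s^{(t)}$ be the stationary chain that is redrawn uniformly with probability $1/N$ at each step and otherwise stays fixed. Given this chain, draw $W_t\sim q_{s^{(t)}}$ independently. The process $W$ has uniform marginal.

Let $F$ and $G$ be centered square-integrable functions of $(W_i)_{i\le0}$ and $(W_i)_{i\ge t}$. Put $\bar F(s)=\mathbb E[F\mid s^{(0)}=s]$ and $\bar G(s)=\mathbb E[G\mid s^{(t)}=s]$. The Markov property gives
$$|\mathbb E[FG]|\le(1-1/N)^t\|\bar F\|_2\|\bar G\|_2 .$$

Let $\mathcal F$ be generated by the outputs and redraw times up to time $0$. About $s^{(0)}$, it reveals exactly the coordinates in the set $I$ of indices emitted since the last redraw. This set is independent of $s^{(0)}$, and $\Pr(i\in I)\le2N/k$. Expand $\bar F(s)=\sum_{A\ne\emptyset}f_A\prod_{i\in A}s_i$. Then
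$$\big\|\mathbb E[\bar F(s^{(0)})\mid\mathcal F]\big\|_2^2=\sum_{A\ne\emptyset}f_A^2\Pr(A\subseteq I)\le\frac{2N}k\|\bar F\|_2^2 .$$
Since $\|\bar F\|_2^2=\mathbb E\big[F\,\mathbb E[\bar F(s^{(0)})\mid\mathcal F]\big]$, Cauchy–Schwarz gives $\|\bar F\|_2\le\sqrt{2N/k}\,\|F\|_2$. By reversibility, the same holds for $G$. Therefore
$$\rho(t)\le\frac{2N}ke^{-t/N}=O\Big(\frac{N^{1+\gamma}}k\Big)t^{-\gamma}\le t^{-\gamma}$$
for all $t\ge1$ once $n$ is large.

Under $\mathcal H_0$, let $X$ and $Z$ be independent copies of $W$, and let $Y$ be memoryless with marginal $q_s$, where $s$ has the uniform prior. Under $\mathcal H_1$, exchange $X$ and $Y$. A copy of $W$ is redrawn within the observation window with probability at most $n/N\to0$. Under either prior, the observations are thus within $o(1)$ in total variation of three memoryless strings drawn from three independent random distributions $q_s$. The claim follows by averaging, as in Theorem 3. ∎

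## V. Conclusions and Future Work

Under β-mixing, homogeneity matters even more than it does for memoryless sources. It raises the critical exponent from $3/2$ to $2$ when $\gamma\ge3$, and from $1$ to $2$ when $\gamma\le1$. For small $\theta$, formula (1) gives the exponent $2-\theta\max\{1,2/\gamma\}$. Slow mixing thus multiplies the price of mild inhomogeneity by $2/\gamma$.

The same critical exponent governs the two-sample problem of deciding whether two marginals are equal or at least $\epsilon$ apart in $L_1$, for a known constant $0<\epsilon\le1/3$. For achievability, form $\mathcal S$ from the two sequences and compare $d$ with $\epsilon^2/4$; the proof of Lemma 3 applies unchanged. Conversely, a two-sample test applied to $X$ and $Z$ would classify the instances of Theorem 3.

Three questions remain open. The first is the behavior at the critical exponent when it is below $2$, including subpolynomial factors. The second is the critical exponent for arbitrary marginals when $Z$ must share the whole process law of a training source. Theorems 1 and 2 apply to that smaller class, but the proof of Theorem 3 uses different burst rates in sources with equal marginals. The third is the exact exponent for homogeneous ρ-mixing sources, for which Theorem 4 gives only an upper bound.

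## Appendix
## Proofs: Section III

*Proof of Lemma 4:* Put $w(a)=\sum_{a'}|\Gamma_t(a,a')|$. Then
$$w(a)\le2p(a),\qquad\sum_aw(a)\le2\beta(t),\qquad\|\Gamma_t\|_{\mathcal S}^2\le\sum_{a\notin\mathcal S}w(a)^2 .$$
Both bounds in (4) follow.

For (5), let $G(u)$ be the total probability under $p$ of the symbols $a\notin\mathcal S$ with $p(a)>u$. We first show that
$$\mathbb E\,G(u)=O\big((m_0u)^{-\gamma'}\big)\qquad\text{uniformly in }u\ge1/m_0.\tag{11}$$
We may assume $u\le1$. Put $x=m_0u$, $\ell=\lfloor x^{\gamma'/\gamma}\rfloor$ and $m_1=\lfloor m_0/\ell\rfloor$. By Lemma 1, the symbols at positions $\ell,2\ell,\dots,m_1\ell$ can be coupled to an i.i.d. string with at most $m_1K\ell^{-\gamma}$ mismatches in expectation.

If $a\notin\mathcal S$, every occurrence of $a$ in the i.i.d. string is a mismatch. The symbols $a\notin\mathcal S$ that occur there at least $m_1p(a)/2$ times therefore have expected total probability at most $2K\ell^{-\gamma}$. By Chernoff's bound, a symbol with $p(a)>u$ occurs fewer times with probability at most $e^{-m_1u/8}$. Hence
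$$\mathbb E\,G(u)\le2K\ell^{-\gamma}+\exp\big(-x^{1-\gamma'/\gamma}/16\big),$$
which proves (11).

Now split the symbols at probability $\tau=(t+1)/m_0$:
$$\|\Gamma_t\|_{\mathcal S}^2\le4\tau\beta(t)+4\sum_{a\notin\mathcal S:\,p(a)>\tau}p(a)^2=4\tau\beta(t)+4\tau G(\tau)+4\int_\tau^\infty G(u)\,du .$$
By (11) and $\gamma'>1$, the expectation is $O(\tau(t+1)^{-\gamma'})$. Jensen's inequality gives (5). ∎

*Proof of Lemma 5:* A burst starts at time $1$ with probability $1/\mathbb EL\ge1/(1+\kappa)\ge1-\kappa$.

For the mixing bound we use the classical renewal coupling [19]. Take two independent stationary copies of the source, and let $\tau\ge1$ be the first time at which both start a burst. Exchanging their continuations from time $\tau$ on preserves their joint law. After the exchange, the second copy is independent of the past of the first up to time $0$, and it agrees with the original first copy from time $\tau$ on. Hence $\beta(t)\le\Pr(\tau>t)$.

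If $\tau>t$, then in one of the copies at least $t/2$ of the times $1,\dots,t$ are not starts of bursts. In a given copy, the number of such times is at most
$$\tau_0+\sum_{i=1}^t\xi_i .$$
Here $\tau_0$ is the wait from time $1$ to the first start, and the $\xi_i$ are i.i.d. copies of $\xi=\min\{L-1,t\}$.

Since $\Pr(\tau_0=j)=\Pr(L>j)/\mathbb EL$ for $j\ge0$,
$$\Pr(\tau_0\ge t/4)\le\mathbb E\big[L\,\mathbf 1\{L>\lceil t/4\rceil\}\big]\le\kappa(4/t)^\gamma .$$

Put $s=2\gamma+2$. The definition of $\kappa$ gives
$$\mathbb E\xi\le\kappa\le\tfrac18,\qquad\mathbb E\xi^2\le\kappa t^{\max\{1-\gamma,0\}},\qquad\mathbb E\xi^s\le\kappa t^{\gamma+1}.$$
Rosenthal's inequality [20] states that, for $s\ge2$,
$$\mathbb E\Big|\sum_{i=1}^t(\xi_i-\mathbb E\xi)\Big|^s\le C_s\big(t\,\mathbb E\xi^s+(t\,\mathbb E\xi^2)^{s/2}\big).$$
By Markov's inequality,
$$\Pr\Big(\sum_{i=1}^t\xi_i\ge\frac t4\Big)\le8^sC_s\Big(\kappa t^{-\gamma}+\big(\kappa t^{-\min\{\gamma,1\}}\big)^{\gamma+1}\Big)\le2\cdot8^sC_s\,\kappa t^{-\gamma}.$$
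A union bound over the two events and the two copies completes the proof. ∎

*Proof of Lemma 6:* Let $e_0,\dots,e_D$ be the Lagrange polynomials for the nodes $0,\dots,D$, and set
$$c_i=e_i(0)-2e_i(h/B)+e_i(2h/B).$$
Each $e_i''$ is bounded on $[0,2]$, so $|c_i|\le C_D(h/B)^2$. Every polynomial $T$ of degree at most $D$, with coefficients in any vector space, satisfies
$$T(0)-2T(h)+T(2h)=\sum_ic_iT(iB).$$

The derivative $f'(x)$ is twice the difference between a shift of $f(x)$ and $f(x)$ itself. Hence $\|f^{(j)}(x)\|_1\le4^j$ for all $j$ and all $x\ge0$. The degree-$D$ Taylor polynomial $T$ of $f$ at zero therefore satisfies
$$\|f(x)-T(x)\|_1\le\frac{(4DB)^{D+1}}{(D+1)!}\qquad(0\le x\le DB).$$
Substituting this polynomial into the identity above, and using the boundedness of the $c_i$, gives the claim. ∎
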